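# A note on redundant constraints in set-semidefinite relaxations of 0–1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much a copositive or set-semidefinite relaxation of a 0–1 program can gain from redundant quadratic constraints, when no variables are added and the same constraints serve all nonnegative objectives. For stable sets in graphs the copositive relaxation is known to be exact. For $k$-uniform hypergraphs on $n$ vertices, with fixed $k\ge 8$ and $n^2\le N\le 2^n$, we show that the worst-case gap with the best $N$ constraints is $\sqrt{n/\ln N}$, up to a factor $O(\sqrt{\ln n})$. Linear constraints alone attain the upper bound. Already for $k=3$ the worst-case gap is at least $(n/\ln N)^{1/4}$, up to logarithmic factors. If $k$ is large in terms of $D$ and $\varepsilon$, a gap of $n^{-\varepsilon}\sqrt{n/\ln N}$ remains even when $n^D$ slack variables are allowed.

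**Keywords** 0–1 programs · Copositive and set-semidefinite relaxations · Redundant constraints · Stable sets in hypergraphs

**Mathematics Subject Classification** 90C09 · 90C20 · 90C22

## 1 Introduction

Every 0–1 linear program can be lifted to a linear program over a cone of matrices. Depending on the cone, one obtains a semidefinite (SDP), a copositive (COP) or a $K$-semidefinite (K-SD) relaxation. Building on Kojima and Tunçel [12], Ahmed and Still [1] compared the K-SD relaxation with the original program. They concluded that sharpness generally requires further constraints, such as quadratic inequalities that are redundant in the original program. This remedy succeeds for stable sets in graphs and for several other problems [4,5,10], and they asked for which further classes it does.

In this note we determine, up to logarithmic factors, how far the remedy can go in the worst case for the stable set problem in $k$-uniform hypergraphs with fixed $k\ge8$. We allow any $N$ valid quadratic constraints in the $n$ original variables, $n^2\le N\le 2^n$, and any cone $K$ that contains all 0–1 points. The constraints may depend on the hypergraph but not on the objective. We construct explicit hypergraphs, depending on $n$ and $N$, on which the gap is at least

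$$\frac ck\Big(\frac{n}{\ln N\,\ln n}\Big)^{1/2}\quad\text{for } k\ge 8,\qquad\qquad \frac ck\Big(\frac{n}{\ln N\,\ln^3 n}\Big)^{1/4}\quad\text{for } k\ge 3$$

(Theorems 3 and 4). By a theorem of Barvinok [2], $N$ linear constraints always achieve the gap $O(\sqrt{n\ln n/\ln N})$. So for fixed $k\ge8$ the quadratic constraints and the cone together improve the worst case by a factor of at most $O(\ln n)$. For large $k$, a bound weaker by a factor $n^{\varepsilon}$ also holds with a prescribed polynomial number of slack variables (Theorem 5). The main tool is a sampling inequality (Theorem 2). It gives a random moment matrix with a large objective value that each valid quadratic constraint cuts off with exponentially small probability.

For approximation of symmetric convex bodies by polytopes of polynomial size, the order $\sqrt n$ is known to be optimal, by an example with coordinates in $\mathbb F_p^2$ [6, Remark 5.5]. Strong lower bounds are also known for linear and semidefinite extended formulations (see [3,14] and the recent [13,16]). They do not cover a completely positive constraint, which is exact for the stable set problem in every graph. Indeed, with arbitrary auxiliary variables every 0–1 set described by a small circuit has a small completely positive formulation [7], so some restriction on new variables is necessary. We know of no earlier lower bound on the gap of completely positive relaxations with arbitrary redundant constraints.

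## 2 Notation and known results

The letters $c,C$ denote positive absolute constants, which may change from line to line. We identify a set $T$ with its incidence vector $1_T$. Let $H$ be a $k$-uniform hypergraph on $n$ vertices, $k\ge2$. For $w\ge0$ the stable set problem is

$$\max\ w^Tx\quad\text{s.t.}\quad \sum_{v\in T}x_v\le k-1\ \ (T\in H),\qquad x_v^2-x_v=0\ \ \text{for all } v .$$

Its feasible set $F\subset\{0,1\}^n$ is closed under taking subsets. A quadratic function $q(x)=Q\bullet\begin{pmatrix}1&x^T\\x&xx^T\end{pmatrix}$ is *valid* if $q\le0$ on $F$. Let $S$ be a finite set of valid functions, original or redundant. Let $K\subset\mathbb R^{n+1}$ be a closed cone containing $\{1\}\times F$, and put $\mathcal C^*(K)=\{\sum_j z_jz_j^T\mid z_j\in K\}$. The projected feasible set of the K-SD relaxation is

$$R(S,K)=\Big\{x\ \Big|\ \exists X:\ Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal C^*(K),\quad Q\bullet Y\le0\ \text{ for all } q\in S\Big\},$$

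and its *gap* is

$$\operatorname{gap}(S,K)=\sup_{w\ge0,\ w\ne0}\ \frac{\sup\{w^Tx\mid x\in R(S,K)\}}{\max\{w^Tx\mid x\in F\}} .$$

The objective has to be chosen after $S$, since for a single objective one linear constraint closes the gap.

We call $K$ *full* if it contains $\{1\}\times\{0,1\}^n$. Examples are $\mathbb R_+\times\mathbb R^n$ (SDP), $\mathbb R^{n+1}_+$ (COP) and the cone over the unit cube. We shall obtain feasible points from random 0–1 vectors $\xi$. Taking $X=\mathbb E\,\xi\xi^T$ shows:

$$(1,\xi)\in K\ \text{ always, and }\ \mathbb E\,q(\xi)\le0\ \text{ for all } q\in S\quad\Longrightarrow\quad \mathbb E\,\xi\in R(S,K).\tag{1}$$

Constraints valid on all of $\{0,1\}^n$ hold automatically here, so our lower bounds need not count them.

**Remark 1** Let $K$ be the cone over a polytope $\Pi\subset[0,1]^n$. This corresponds to the COP relaxation with a slack variable for each inequality of $\Pi$. The feasible matrices are moment matrices of distributions on $\Pi$, and the constraint $\sum_v(x_v-x_v^2)\le0$ forces these distributions onto 0–1 points (cf. [4]). Hence the relaxation is exact if every edge of $H$ gets a slack variable. For $k=2$ it is exact with $\Pi=[0,1]^n$ once the constraints $x_ux_v\le0$, $\{u,v\}\in H$, are added.

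The following is a consequence of [2, Theorem 1.1], by polarity.

**Theorem 1** ([2]) *Let $B\subset\mathbb R^n$ be a convex body with $B=-B$, let $j\ge1$ be an integer, and let $\rho>1$ satisfy $\rho^j\ge6\binom{n+j}{j}^{1/2}$. Then some polytope $\Pi$ with at most $8\binom{n+j}{j}$ facets satisfies $B\subset\Pi\subset\rho B$.*

Let $n$ be large and $n^2\le N\le2^n$. Take $B=\{x\mid (|x_v|)_v\in\operatorname{conv}F\}$, $j=\lfloor\ln(N/8)/\ln(n+1)\rfloor$ and $\rho=6\sqrt{2en/j}$. For every $H$ we obtain a set $S$ of at most $N$ valid linear functions such that, for every $K$,

$$\operatorname{gap}(S,K)\le C\sqrt{n\ln n/\ln N}.\tag{2}$$

We also need some notation for product spaces. Let $(\Omega,\omega)$ be a finite probability space with $\omega>0$. For functions of finitely many variables $z_i\in\Omega$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_\tau$ and $\|\cdot\|=\|\cdot\|_2$ refer to the product measure. Let $E_i$ denote averaging over $z_i$. The Hoeffding decomposition is

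$$f=\sum_Jf_J,\qquad f_J=\prod_{i\in J}(1-E_i)\prod_{i\notin J}E_i\,f .$$

The *components* $f_J$ are orthogonal. Each depends only on $z_J$ and has mean zero in each of these variables. We write $f_i,f_{ij}$ when $|J|=1,2$. A function has *degree at most two* if $f_J=0$ for $|J|>2$, that is, if it is a sum of functions of at most two variables. For $l=0,1,2$ put

$$\sigma_l(f)^2=\max_{|J|=l,\ z_J}\ \sum_{T\supset J,\ |T|\le2}\|f_T(z_J,\cdot)\|^2,\qquad \|f\|_*=\max_l\sigma_l(f).$$

The quantity $\|f\|_*$ depends only on the components with $|T|\le2$ and does not increase when components are deleted. It is a norm on the functions of degree at most two.

If $f$ has only components with $|T|=d$, where $d\in\{1,2\}$, then for every even $\tau\ge2$

$$\|f\|_\tau\le e\,\max_{0\le l\le d}\ \tau^{(d+l)/2}\sigma_l(f).\tag{3}$$

Up to the constant, this follows from the inequalities of Bernstein ($d=1$) and of Giné, Latała and Zinn [8] ($d=2$). A short proof is given in the Appendix.

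## 3 A sampling inequality

A random vector $Z\in\Omega^m$ is called *$r$-wise independent* if any $r$ or fewer of its coordinates are independent with law $\omega$.

**Lemma 1** *Let $Z$ be 6-wise independent, and let $h$ have degree at most two with $h(Z)\ge0$ almost surely. Then $|\langle h,\psi\rangle|\le C\,h_\emptyset\|\psi\|_*$ for every $\psi$.*

*Proof* We first show that $\|\psi^2\|_*\le C$ if $\psi$ has degree at most two and $\|\psi\|_*\le1$. Fixing one variable $z_i$ gives a function with components $\psi_J+\psi_{J\cup\{i\}}(z_i,\cdot)$, so it at most doubles $\|\cdot\|_*$. By (3) with $\tau=4$, every function obtained from $g=\psi^2$ by fixing at most two variables therefore has 2-norm at most $C$. Now fix $z_J$ with $|J|\le2$. The function

$$\sum_{T\supset J}g_T(z_J,\cdot)=\Big(\prod_{i\in J}(1-E_i)g\Big)(z_J,\cdot)$$

is a signed sum of at most four averages of such restrictions. The terms on the left are orthogonal, so $\|g\|_*\le C$.

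Let $\beta$ be the maximum of $|\langle h,\psi\rangle|$ over all $\psi$ of degree at most two with $\|\psi\|_*\le1$. Since $h$ is orthogonal to all higher components, $|\langle h,g\rangle|\le\beta\|g\|_*$ for every $g$. Let $\psi$ be a maximizer. The function $h\psi^2$ is a sum of functions of at most six variables. So the Cauchy–Schwarz inequality with weight $h(Z)$ gives

$$\beta^2=\big(\mathbb E\,h(Z)\psi(Z)\big)^2\le\mathbb E\,h(Z)\cdot\mathbb E\,h(Z)\psi(Z)^2=h_\emptyset\langle h,\psi^2\rangle\le C\,h_\emptyset\,\beta .\qquad\square$$

Let $A=(A_b)$, $b\in[m]\times[s]$, be an array of independent samples from $\omega$. The first coordinate $i(b)$ of a position $b$ is its *column*. Let $\pi_i$ be the empirical distribution of the $s$ samples in column $i$.

The next lemma describes $A$ on an event that is not too small. Fixing a maximal set of over-represented coordinates is a device from [9]. The subsequent estimates are level inequalities for global functions, in the spirit of [11].

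**Lemma 2** *Let $\mathcal A$ be an event with $\mathbb P(\mathcal A)\ge e^{-s}$. There are a set $I$ of at most $s$ positions, values $z_b$ $(b\in I)$, and a distribution on $\mathcal A$, with expectation $\mathbb E'$, under which $A_b=z_b$ for $b\in I$ and the following holds. Let $\kappa_i$ be the fraction of column $i$ outside $I$, and put*

$$y_i(z)=\frac{|\{b\notin I\mid i(b)=i,\ A_b=z\}|}{s\,\omega(z)} .$$

(a) *We have $\mathbb E'y_i(z)\le e$, and $\mathbb E'y_i(z)y_j(z')\le e^2$ for $i\ne j$.*

(b) *The functions $\psi_i=\mathbb E'(y_i-\kappa_i)$ and $\psi_{ij}(z,z')=\mathbb E'[(y_i(z)-\kappa_i)(y_j(z')-\kappa_j)]$, $i<j$, are the components of a function $\psi$ with $\|\psi\|_*\le C$.*

*Proof* Choose $I$ of maximal size such that, for some $z_I$,

$$\mathbb P(A_I=z_I\mid\mathcal A)\ge e^{|I|}\,\mathbb P(A_I=z_I).$$

The empty set qualifies. Bayes' rule gives $\mathbb P(\mathcal A\mid A_I=z_I)\ge e^{|I|-s}$, so $|I|\le s$. Condition on $\mathcal A$ and on $A_I=z_I$, and let $g$ be the density of the remaining entries with respect to the product measure. Then $g\le e^s$. By maximality, the marginal density on any set $J$ of remaining positions is at most $e^{|J|}$. This proves (a) and shows $|g_b|,|g_{bb'}|\le C$.

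If $0\le G\le e^s$ and $\|G\|_1\le e$, Hölder's inequality gives

$$|\langle G,f\rangle|\le\|G\|_1^{1-1/(2s)}\|G\|_\infty^{1/(2s)}\|f\|_{2s}\le C\|f\|_{2s}.\tag{4}$$

Suppose also that $|G_b|\le C$ for all $b$, and take $f=\sum_bG_b$. By (3) and (4), $\|f\|^2=\langle G,f\rangle\le C(\sqrt s\,\|f\|+s)$, so $\|f\|^2\le Cs$. We apply this to $G=g$, and to $g$ with one entry $A_b=z$ fixed. In the latter case the first-order components are $g_{b'}+g_{bb'}(z,\cdot)$. We obtain

$$\sum_b\|g_b\|^2\le Cs,\qquad \sum_{b'}\|g_{bb'}(z,\cdot)\|^2\le Cs\quad\text{for all } b,z .$$

Next take $G=g$ and $f=\sum_{\{b,b'\}}g_{bb'}$. Now (3) and (4) give $\|f\|^2\le C(s\|f\|+s^2)$, so

$$\sum_{\{b,b'\}}\|g_{bb'}\|^2\le Cs^2 .$$

Finally, $\psi_i=s^{-1}\sum_bg_b$ and $\psi_{ij}=s^{-2}\sum_{b,b'}g_{bb'}$, where $b,b'\notin I$ run through columns $i,j$. These functions are bounded by $C$. By Cauchy–Schwarz and the three estimates above, the sums $\sum_i\|\psi_i\|^2$, $\sum_j\|\psi_{ij}(z,\cdot)\|^2$ and $\sum_{i<j}\|\psi_{ij}\|^2$ are also at most $C$. □

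Note that $\pi_i$ is the measure with density $y_i$, plus an atom of mass $1/s$ at $z_b$ for each $b\in I$ in column $i$.

**Theorem 2** *There is an absolute constant $\delta\in(0,1)$ with the following property. Let $Z$ be 7-wise independent, and let $h$ have degree at most two with $h(Z)\ge0$ almost surely. Let $W(A)$ be the mean of $h$ under the product of the measures $(1-\delta)\omega+\delta\pi_i$, $i\in[m]$. Then $\mathbb P(W(A)<0)<e^{-s}$.*

*Proof* Suppose not, and apply Lemma 2 to $\mathcal A=\{W<0\}$. The nonconstant components of $h$ have mean zero in each variable, so

$$W=h_\emptyset+\delta\sum_i\int h_i\,d\pi_i+\delta^2\sum_{i<j}\iint h_{ij}\,d\pi_i\,d\pi_j .$$

Put $\mu=h_\emptyset\ge0$. For $b\in I$ put

$$\mu_b=\mu+h_{i(b)}(z_b)=\mathbb E[h(Z)\mid Z_{i(b)}=z_b]\ge0 .$$

Splitting each $\pi_i$ into its density and its atoms gives

$$\begin{aligned}\mathbb E'W={}&\mu+\delta\sum_i\langle h_i,\psi_i\rangle+\delta^2\sum_{i<j}\langle h_{ij},\psi_{ij}\rangle+\frac\delta s\sum_{b\in I}(\mu_b-\mu)\\&+\frac{\delta^2}s\sum_{b\in I}\ \sum_{j\ne i(b)}\langle h_{i(b)j}(z_b,\cdot),\psi_j\rangle+\frac{\delta^2}{s^2}\sum_{\substack{\{b,b'\}\subset I\\ i(b)\ne i(b')}}h_{i(b)i(b')}(z_b,z_{b'}).\end{aligned}$$

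By Lemma 1, the first two sums are at most $C\mu$ in absolute value.

Given $Z_{i(b)}=z_b$, the other coordinates are 6-wise independent. The restricted function $h$ has mean $\mu_b$ and first-order components $h_j+h_{i(b)j}(z_b,\cdot)$. Applying Lemma 1 to this restriction and to $h$, with the test function $\sum_{j\ne i(b)}\psi_j$, we find

$$\Big|\sum_{j\ne i(b)}\langle h_{i(b)j}(z_b,\cdot),\psi_j\rangle\Big|\le C(\mu_b+\mu).$$

Conditioning on two coordinates of $Z$ gives $\mu_b+\mu_{b'}-\mu+h_{i(b)i(b')}(z_b,z_{b'})\ge0$. So each term of the last sum is at least $-\mu_b-\mu_{b'}$. Since $|I|\le s$, we conclude

$$\mathbb E'W\ge(1-C\delta)\Big(\mu+\frac\delta s\sum_{b\in I}\mu_b\Big).$$

For $\delta\le1/C$ this contradicts $W<0$ on $\mathcal A$. □

## 4 K-SD relaxations with full cones

Let $n$ be large, $n^2\le N\le2^n$ and $k>r\ge2$. Put

$$s=\lceil\ln N\rceil+2,\qquad m=\Big\lfloor\tfrac12\sqrt{n\ln n/s}\Big\rfloor,$$

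and choose a prime $p$ with $n/(2m)\le p\le n/m$. As $\ln n\le s\le n$, we have

$$2\le m\le p,\qquad m\ge\tfrac14\sqrt{n\ln n/s},\qquad \tfrac1{16}\ln n\le \frac{ms}p\le\tfrac12\ln n,\qquad Ne^{-s}\le e^{-2}.\tag{5}$$

Let $V=[m]\times\mathbb F_p$, with columns $\{i\}\times\mathbb F_p$. A *curve* is a set $\{(i,f(i))\mid i\in[m]\}$, where $f$ is a polynomial over $\mathbb F_p$ of degree less than $r$. The edges of the hypergraph $H_{k,r}=H_{k,r}(n,N)$ are the $k$-subsets of $V$ that lie on no curve. We add $n-mp$ isolated vertices, whose variables and weights will be zero throughout. Since $r$ points determine $f$, a subset of $V$ is stable if and only if it has fewer than $k$ points or lies on a curve.

For $\theta\in(0,1]$ let $\Omega=\mathbb F_p\cup\{*\}$, with $\omega(*)=1-\theta$ and $\omega(z)=\theta/p$ otherwise. The symbol $*$ is omitted if $\theta=1$. For $z\in\Omega^m$ let $x(z)$ be the incidence vector of $\{(i,z_i)\mid z_i\ne *\}$.

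An entry $A_b\ne *$ of the sample array represents the vertex $(i(b),A_b)$. Let $w_A$ be the incidence vector of the set of these vertices. We call $A$ *good* if at least $\theta ms/2$ entries differ from $*$ and at most $t=6r\ln n$ entries lie on any one curve.

**Lemma 3** *If $\theta\ge n^{-1/4}$, then $A$ is good with probability $1-o(1)$. For good $A$ we have $\max_{x\in F}w_A^Tx\le6k\ln n$.*

*Proof* By Chernoff's bound, the first condition fails with probability at most $e^{-\theta ms/8}=o(1)$. The number of entries on a given curve is binomial with mean $\theta ms/p\le t/6$. It therefore exceeds $t$ with probability at most $2^{-t}\le n^{-4r}$. There are at most $n^r$ curves. The last claim follows from the description of the stable sets. □

**Theorem 3** *Let $k\ge8$, let $n$ be sufficiently large and $n^2\le N\le2^n$. For the hypergraph $H_{k,7}(n,N)$, every set $S$ of at most $N$ valid quadratic functions and every full cone $K$ satisfy*

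$$\operatorname{gap}(S,K)\ge\frac ck\Big(\frac n{\ln N\,\ln n}\Big)^{1/2}.$$

*Proof* For later use we begin with any $r\ge7$ and $\theta\ge n^{-1/4}$. Choose a polynomial $f$ of degree less than $r$ uniformly at random. Replace each value $f(i)$ by $*$, independently with probability $1-\theta$. The resulting vector $Z$ is $r$-wise independent, and $x(Z)\in F$. So Theorem 2 applies to $h(z)=-q(x(z))$ for each $q\in S$.

Given $A$, let $\xi_A=x(z)$, where the $z_i$ are independent with laws $(1-\delta)\omega+\delta\pi_i$. By Theorem 2, Lemma 3 and (5), with probability at least $1-e^{-2}-o(1)$ the array $A$ is good and

$$\mathbb E\,q(\xi_A)\le0\quad\text{for all } q\in S,\qquad w_A^T\,\mathbb E\,\xi_A\ge\delta\sum_i\pi_i(\mathbb F_p)\ge\frac{\delta\theta m}2 .\tag{6}$$

Here the expectations are taken with $A$ fixed. Now let $r=7$, $\theta=1$, and fix such an $A$. By (1) we have $\mathbb E\,\xi_A\in R(S,K)$. The gap is thus at least $\delta m/(12k\ln n)$, and (5) gives the claim. □

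**Remark 2** Fix $k\ge8$ and $0<\gamma<1/2$. By Theorem 3 and (2), the number of constraints needed to guarantee the gap $n^\gamma$ with a full cone is $\exp(n^{1-2\gamma+o(1)})$. The lower bound applies in particular to procedures that add one quadratic cut in each step, as discussed in [1, Remark 1], even if completely positive programs could be solved at no cost.

For $k=3$ our construction offers only pairwise independence, and Theorem 2 does not apply. We use instead that all subsets of a curve are stable.

**Theorem 4** *Let $k\ge3$, let $n$ be sufficiently large and $n^2\le N\le2^n$. For the hypergraph $H_{k,2}(n,N)$, every set $S$ of at most $N$ valid quadratic functions and every full cone $K$ satisfy*

$$\operatorname{gap}(S,K)\ge\frac ck\Big(\frac n{\ln N\,\ln^3n}\Big)^{1/4}.$$

*Proof* The curves are now $p^2$ lines. Each vertex lies on $p$ lines, and two vertices in different columns lie on exactly one. Take $\theta=1$. In this proof let $\delta=\gamma/\sqrt m$, with a small absolute constant $\gamma>0$. We regard $\pi=(\pi_i)_i$ as a vector in $\mathbb R^V$.

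Let $\xi_1=x(z)$, where independently each $z_i$ is drawn from $\pi_i$ with probability $\delta$ and equals $*$ otherwise. To define $\xi_2$, choose a uniform line and a uniform $\alpha\in[0,1]$, and keep each point of the line independently with probability $\alpha$. Let $\xi$ be $\xi_1$ or $\xi_2$, each with probability $1/2$. We claim that every valid $q$ satisfies

$$\mathbb P\big(A\text{ is good and }\mathbb E\,q(\xi)>0\big)<e^{-s}.\tag{7}$$

Given (7), some good $A$ has $\mathbb E\,\xi\in R(S,K)$, and $w_A^T\mathbb E\,\xi\ge\gamma\sqrt m/2$. Lemma 3 and (5) then prove the theorem.

*Estimates on a line.* On 0–1 vectors with at most one 1 in each column, $-q$ agrees with a function

$$h(x)=h_0+a^Tx+\tfrac12x^TBx,$$

where $B$ is symmetric and $B_{uv}=0$ whenever $u,v$ are in the same column. Being multilinear, $h$ is nonnegative at all points of $[0,1]^V$ supported on a line $L$. Put

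$$\mu_L=\int_0^1h(\alpha1_L)\,d\alpha,\qquad \mu=p^{-2}\sum_L\mu_L .$$

Then $-2\,\mathbb E\,q(\xi)=h(\delta\pi)+\mu$. Let $a_L,B_L$ be the restrictions of $a,B$ to $L$, and let $|\cdot|$ denote the Euclidean or Frobenius norm. We have

$$h_0+|1^TB_L1|+|a_L|+|B_L1|+|B_L|\le C\mu_L .\tag{8}$$

Indeed, $\alpha\mapsto h(\alpha1_L)$ is a nonnegative quadratic on $[0,1]$, so its coefficients and its values there are at most $C\mu_L$ in absolute value. This bounds the first two terms. Next give $\{0,1\}^L$ the product measure with bias $\alpha\in\{\frac12,\frac34\}$. Any values of two variables have probability at least $1/16$, so $\|h\|_*\le4\|h\|$. Lemma 1, with independent coordinates and $\psi=h$, gives $\|h\|\le Ch(\alpha1_L)\le C\mu_L$. On the other hand,

$$\|h\|^2=h(\alpha1_L)^2+\alpha(1-\alpha)\,|a_L+\alpha B_L1|^2+\tfrac12\alpha^2(1-\alpha)^2|B_L|^2 .$$

Using both values of $\alpha$ proves (8).

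Put $\lambda_v=h(1_{\{v\}})=h_0+a_v\ge0$. Averaging (8) over the lines, and using $h(1_{\{u,v\}})\ge0$ for $u,v$ in different columns, we get

$$h_0\le C\mu,\qquad \sum_u|a_u|\le Cp\sqrt m\,\mu,\qquad B_{uv}\ge-\lambda_u-\lambda_v\quad\text{for all } u,v.\tag{9}$$

*Decomposition.* Suppose that (7) fails, and apply Lemma 2 to the event in (7). Let $v_b$, $b\in I$, be the vertices of the fixed entries. Since $A$ is good on this event, each line contains at most $t$ of them, counted with multiplicity. Regard $y$ and $\bar y=\mathbb E'y$ as vectors in $\mathbb R^V$. Then $0\le\bar y\le e$. By Lemma 2(b) and $\sum_i(1-\kappa_i)\le1$,

$$\sum_u(\bar y_u-1)^2=p\sum_i\big(\|\psi_i\|^2+(1-\kappa_i)^2\big)\le Cp.\tag{10}$$

From $\pi=y/p+s^{-1}\sum_{b\in I}1_{\{v_b\}}$ we obtain

$$\mathbb E'h(\delta\pi)=\mathbb E'h(\delta y/p)+\frac\delta s\sum_{b\in I}\Big(\lambda_{v_b}-h_0+\frac\delta p(B\bar y)_{v_b}\Big)+\frac{\delta^2}{s^2}\sum_{\{b,b'\}\subset I}B_{v_bv_{b'}}.\tag{11}$$

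By (9), the last term is at least $-(\delta^2/s)\sum_b\lambda_{v_b}$. For the first term, let $y_L$ equal $y$ on $L$ and zero elsewhere. Then $h(\delta y/p)=p^{-2}\sum_Lh(\delta y_L)$, so Lemma 2(a) and (8) give

$$\mathbb E'h(\delta y/p)\ge-p^{-2}\sum_L\big(e\delta\sqrt m\,|a_L|+e^2\delta^2m\,|B_L|\big)\ge-C\gamma\mu .$$

*The mixed term.* Fix $v=v_b$. The lines through $v$ partition the vertices outside its column. Call such a line *regular* if $\sum_{u\in L\setminus\{v\}}(\bar y_u-1)^2\le\sqrt m$. By (10), at most $Cp/\sqrt m$ lines through $v$ are not regular. They contain at most $Cp\sqrt m$ vertices. By (9) and $\lambda_u\le h_0+|a_u|$, these vertices contribute at least $-C\gamma(\lambda_v+\mu)$ to $(\delta/p)(B\bar y)_v$.

For a regular line, let $y'$ equal $\bar y$ on $L\setminus\{v\}$ and zero elsewhere. Then $|y'-1_L|^2\le\sqrt m+1$, so (8) gives $|y'^TBy'|\le C\sqrt m\,\mu_L$. If $2e\gamma\le1$, we also have

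$$0\le h(1_{\{v\}}+2\delta y')=\lambda_v+2\delta a^Ty'+2\delta(By')_v+2\delta^2y'^TBy'.$$

We sum this over the at most $p$ regular lines, divide by $2p$ and use (9). Adding the contribution of the other lines gives

$$\frac\delta p(B\bar y)_v\ge-\Big(\frac12+C\gamma\Big)\lambda_v-C\gamma\mu-\frac{C\delta^2\sqrt m}p\sum_{L\ni v}\mu_L .$$

We have $\sum_{b\in I}\sum_{L\ni v_b}\mu_L\le tp^2\mu$, and $tp/s\le Cm$ by (5). So the last term above costs at most $C\delta^3m^{3/2}\mu=C\gamma^3\mu$ in (11). Altogether,

$$\mathbb E'h(\delta\pi)\ge-C\gamma\mu+\frac\delta s\Big(\frac12-C\gamma\Big)\sum_{b\in I}\lambda_{v_b}\ge-\mu$$

for small $\gamma$. But $h(\delta\pi)+\mu<0$ on the event in (7), a contradiction. □

## 5 Slack variables

By Remark 1, a slack variable for every edge makes the relaxation exact. This takes at most $n^k$ variables. We now show that for large $k$ a much smaller power of $n$ helps little, even if the slack variables belong to arbitrary valid linear inequalities. The following lemma uses elementary symmetric polynomials as in [15].

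**Lemma 4** *Let $r=2j<k$, let $n$ be large, and let $a^Tx\le a_0$ hold for all stable sets of $H_{k,r}$. If $z$ has law $\omega^m$, then $\mathbb P(a^Tx(z)>a_0)\le C_j\theta^j$, where $C_j$ depends only on $j$.*

*Proof* As $F$ is closed under taking subsets, we may replace $a$ by its positive part. Let $T$ consist of $r$ vertices of $V$ with the largest coefficients. The set $T$ is stable. With probability at least $1-2^r\theta^j$, the set $x(z)$ meets $T$ in fewer than $j$ vertices.

Fix $U\subset T$ with $|U|<j$, and put $\beta=a_0-a^T1_U$. Then $\beta\ge a^T1_{T\setminus U}$, so $a_v\le\beta/(j+1)$ for $v\in V\setminus T$. If $\beta=0$, no set meeting $T$ exactly in $U$ violates the inequality. Let $\beta>0$ and put

$$g(x)=\prod_{u\in U}x_u\cdot\sum_{\substack{v_1,\dots,v_j\in V\setminus T\\ \text{distinct}}}\ \prod_{l=1}^ja_{v_l}x_{v_l},$$

where the sum is over ordered tuples. On every curve we have $g\le\beta^j$. The polynomial $g$ is multilinear and homogeneous of degree $|U|+j\le r$. Hence its mean at $x(z)$ is $\theta^{|U|+j}$ times its mean at a random curve, and so it is at most $\theta^j\beta^j$.

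Suppose that $x$ meets $T$ exactly in $U$ and violates the inequality. Its weight outside $T$ exceeds $\beta$, and it still exceeds $\beta/(j+1)$ after fewer than $j$ vertices are removed. Thus $g(x)\ge(\beta/(j+1))^j$. By Markov's inequality this has probability at most $(j+1)^j\theta^j$. Summing over $U$ completes the proof. □

**Theorem 5** *Let $D\ge0$, $0<\varepsilon<1/2$, $j=\lceil(2D+10)/\varepsilon\rceil$ and $k>2j$. Let $n$ be sufficiently large in terms of $D,\varepsilon,k$, let $n^2\le N\le2^n$, and consider $H_{k,2j}(n,N)$. Take any system of at most $n^D$ valid linear inequalities, and let $K$ contain $(1,x)$ for each of its 0–1 solutions $x$. Then every set $S$ of at most $N$ valid quadratic functions satisfies*

$$\operatorname{gap}(S,K)\ge n^{-\varepsilon}\sqrt{n/\ln N}.$$

*Proof* Take $r=2j$, $\theta=n^{-\varepsilon/2}$ and $\xi_A$ as in the proof of Theorem 3. Let $\eta(A)$ be the probability, for fixed $A$, that $\xi_A$ violates the linear system. Averaged over $A$, the vector $\xi_A$ has the law of $x(z)$ in Lemma 4. So the mean of $\eta(A)$ is at most $n^DC_j\theta^j\le C_jn^{-5}$. By Markov's inequality we can fix a good $A$ that satisfies (6) and has $\eta=\eta(A)\le1/(2n^4)$.

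Let $\xi_1$ equal $\xi_A$ if $\xi_A$ satisfies the linear system, and $0$ otherwise. Let $\xi_2$ be uniform among the at most $n^2$ subsets of $V$ with at most two elements. Let $\xi$ be $\xi_1$ or $\xi_2$, each with probability $1/2$. Then $(1,\xi)\in K$.

For $q\in S$, let $M$ be the maximum of $-q$ on the subsets of $V$ with at most two elements. On these sets $-q\ge0$. So the coefficients of its multilinear form are at most $2M$ in absolute value, and $-q\le2n^2M$ on $\{0,1\}^V$. By (6) and $q(0)\le0$,

$$\mathbb E\,q(\xi_1)\le2n^2M\eta\le M/n^2,\qquad \mathbb E\,q(\xi_2)\le-M/n^2 .$$

Hence $\mathbb E\,\xi\in R(S,K)$ by (1). Moreover,

$$w_A^T\,\mathbb E\,\xi\ge\tfrac12(\delta\theta m/2-\eta n)\ge\delta\theta m/8 .$$

By Lemma 3 and (5), the gap is at least $(c/k)\,n^{-\varepsilon/2}\sqrt{n/(\ln N\ln n)}$. This implies the claim for large $n$. □

**Remark 3** For polynomial $N\ge n^2$ and the cone over the unit cube, the worst-case gap is $1$ for $k=2$ and $n^{1/2-o(1)}$ for every fixed $k\ge8$. For $3\le k\le7$ our results place it between $n^{1/4-o(1)}$ and $O(\sqrt n)$, and we do not know the correct exponent. The lower bounds do not extend to general auxiliary variables. For fixed $k$ our hypergraphs have only polynomially many maximal stable sets, and one new variable for each of them gives an exact linear formulation.

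## Appendix

*Proof of (3)* Normalize $f$ so that $\sigma_l(f)\le\tau^{-(d+l)/2}$ for $l\le d$. On the set of pairs $u=(i,z)$, with $i$ a variable index and $z\in\Omega$, define the measure $\nu(i,z)=\omega(z)/\tau$.

For $d=1$ put $\Phi(i,z)=\tau|f_i(z)|$. Then $\Phi\le1$ and $\int\Phi^2d\nu\le1$. For $d=2$ write $f=\frac12\sum_{i\ne j}f_{ij}$. Put $\Phi((i,z),(j,z'))=\frac12\tau^2|f_{ij}(z,z')|$ for $i\ne j$, and $\Phi=0$ for $i=j$. This kernel is symmetric, and

$$\Phi\le1,\qquad\int\Phi(u,\cdot)^2d\nu\le1\ \text{ for all } u,\qquad\iint\Phi^2d\nu\,d\nu\le1 .$$

Expand $\mathbb Ef^\tau$, and group the terms according to which of the $d\tau$ indices coincide. A partition with a singleton block contributes zero. Any other partition has $b\le\tau$ blocks. Its contribution is at most $\tau^{b-d\tau}$ times the integral of the corresponding product of $\tau$ factors $\Phi$ with respect to $\nu^b$. We claim that this integral is at most one.

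For $d=1$ the claim is clear. For $d=2$ the factors are the edges of a loopless multigraph on the blocks, with minimum degree at least two. Mark the vertices of a maximal family of vertex-disjoint cycles, where a double edge counts as a cycle. The unmarked vertices induce a forest. As long as this forest is nonempty, choose a maximal path in it. Its ends are joined to marked vertices by two distinct edges, also when the path is a single vertex. Keep the path with these two edges, and mark its vertices.

Since $\Phi\le1$, we may discard all edges outside the chosen cycles and paths. Now integrate in the reverse order of marking. The integral operator $\Phi$ has Hilbert–Schmidt norm at most one. So a path contributes $\langle\Phi(u,\cdot),\Phi^l\,\Phi(u',\cdot)\rangle_{L^2(\nu)}\le1$ for some $l\ge0$, and a cycle contributes $\operatorname{tr}\Phi^l\le1$ for some $l\ge2$. This proves the claim.

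There are at most $b^{d\tau}/b!\le\tau^{d\tau}/b!$ partitions with $b$ blocks. Therefore $\mathbb Ef^\tau\le\sum_b\tau^b/b!\le e^\tau$. □
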